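# Deterministic Minimax Impulse Control at High Speed: Second-Order Equations from a First-Order Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimax impulse control game of hedging in the interval market model, in any dimension. Prices move at speed of order $1/\varepsilon$, and an impulse $\xi$ costs $\varepsilon^2C(t,x,\xi/\varepsilon)$. The velocity sets are compact convex neighbourhoods of the origin, $C$ is nonnegative, and both are locally Lipschitz in $(t,x)$ in a multiplicative sense. The terminal pay-off is continuous, and all data have linear growth.

The game has no noise and no time step, and its Isaacs inequality is of first order. We prove that its value nevertheless converges to the unique viscosity solution with linear growth of a fully nonlinear second-order parabolic equation. We compute the operator for proportional costs and for a fixed cost in every dimension, and for all monotone costs in dimension one. For one asset, proportional costs and a convex pay-off, the limit is the Black–Scholes price, with variance equal to speed times spread. For a fixed cost and constant speed bounds, the limit price of a call is explicit, and its second derivative is a Student density with three degrees of freedom.

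**Keywords**: Impulse control; Differential games; Singular limit; Viscosity solution; Interval market model; Transaction costs

## 1 Introduction

The subject of this paper is a singular limit of deterministic minimax impulse control in finite horizon.

Deterministic impulse control was treated with viscosity solutions by Barles [6]. Games opposing an impulse control to a continuous one were studied by Yong [21] and by El Farouq, Barles and Bernhard [14]. El Asri [13] allowed unbounded data and a state-dependent impulse cost. In each case the value solves a first-order quasi-variational inequality.

The last two papers were motivated by Bernhard's interval market model [8, 9, 10, 15]. There, only a bound on the speed of prices is known, and the seller of an option pays for each trade. The model was proposed as an alternative to that of Black and Scholes, and in continuous time the two look unrelated. Price paths are Lipschitz, so they have no quadratic variation, and no second derivative occurs in the Isaacs equation.

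Second-order equations are known to arise from games in discrete time, with steps of prescribed size $\sqrt{\Delta t}$. See Kohn and Serfaty [18], Kolokoltsov's part of [10], and, for a randomized game with switching costs, Azimzadeh and Bayraktar [2]. Scaling limits of superhedging prices with convex transaction costs were obtained by duality in [19, 4, 5]. Bank and Dolinsky [3] treated fixed costs in the binomial model, for one asset and convex pay-offs. In these models a diffusive scale is built into the steps, and the costs modify an equation that is already of second order without them.

Our purpose is to show that impulse costs alone create the second-order term, and to determine it. We study the hedging game whose Isaacs inequality is formally

$$
\max\Big\{-\partial_tv-\frac1\varepsilon\max_{\tau\in K(t,x)}\tau\cdot(D_xv-p),\ \ v-\inf_\xi\big[v(t,x,p+\xi)+\varepsilon^2C(t,x,\xi/\varepsilon)\big]\Big\}=0, \tag{1.1}
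$$

where $x$ is the vector of $m$ prices and $p\in\mathbb R^m$ is the position. Our main result, Theorem 4, states that under the assumptions of Section 2.2 the value converges, as $\varepsilon\to0$, to the solution of

$$
-\partial_tu-F(t,x,D^2u)=0,\qquad u(T,\cdot)=G. \tag{1.2}
$$

The pay-off $G$ need not be convex. The cost need not be convex or continuous in $\xi$, nor bounded away from zero. The operator $F$ is the long-run average cost of an auxiliary impulse game, and it vanishes if impulses are free. We solve this game in three cases.

* **Proportional costs.** Let $Q$ be the set of bid–ask deviations, a convex neighbourhood of the origin. Then $F(\Gamma)$ is the least Lipschitz constant, for the gauge of $K$, of a function $w$ on $Q$ with $D^2w\ge\Gamma$. Equation (1.2) is an uncertain volatility equation (Theorem 5).
* **A fixed cost $\alpha$.** Then $F$ is a finite-dimensional minimax. For symmetric $K$ it equals $(2\alpha\max_{\tau\in K}\tau\cdot\Gamma\tau)^{1/2}$, which is neither convex nor Lipschitz (Theorem 6).
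* **Dimension one.** We compute $F$ for every cost that is nondecreasing in the size of the trade. In the symmetric case we characterize the operators that occur (Theorem 7 and Corollary 1).

The simplest one-asset cases have antecedents. For vanilla options and proportional costs, [9] represents the value by two coupled linear first-order equations. The product of speed and spread corresponds to the cross term in Kusuoka's enlarged variance [19], and a square root appears formally in the formula of [3] if the volatility is sent to zero while the cost grows. To our knowledge, the convergence of the continuous-time game and the multidimensional formulas are new.

We use the half-relaxed limit method of Barles and Souganidis [7]. Describing small transaction costs by an ergodic problem is an idea from diffusion models [20, 1], where it gives a correction to the leading term. Two points need new arguments. The auxiliary game has a noncompact state space, and its dynamics degenerate with $\Gamma$. Also, comparison for (1.2) must be proved without a formula for $F$. We work directly with the game, so no uniqueness theorem for (1.1) is needed.

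Section 2 sets up the game, and Section 3 gives bounds on its value that are uniform in $\varepsilon$. Section 4 constructs $F$. Section 5 derives the limit equation, and Section 6 proves uniqueness and convergence. Section 7 computes $F$, and Section 8 applies the results to option pricing.

## 2 Formulation of the problem

### 2.1 Setting of the problem

Write $\langle x\rangle=(1+|x|^2)^{1/2}$, let $B$ be the closed unit ball of $\mathbb R^m$, and let $\|\cdot\|$ be the operator norm. The letter $\Gamma$ denotes a symmetric $m\times m$ matrix. The state space $\mathcal O$ comes with a matrix weight $M(x)$, and is one of

$$
\mathcal O=\mathbb R^m,\quad M(x)=\langle x\rangle I;\qquad\qquad \mathcal O=(0,\infty)^m,\quad M(x)=\operatorname{diag}(x_1,\dots,x_m).
$$

Fix $\varepsilon>0$ and $(t,x,p)\in[0,T]\times\mathcal O\times\mathbb R^m$. The maximizer chooses a *path*, that is, a Lipschitz map $y:[t,T]\to\mathcal O$ such that

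$$
y(t)=x,\qquad \varepsilon\dot y(s)\in K(s,y(s))\quad\text{a.e.}
$$

The minimizer chooses an *impulse control*, that is, a finite sequence $(t_k,\xi_k)$ with $t\le t_1\le t_2\le\dots\le T$ and $\xi_k\in\mathbb R^m$. Several impulses may occur at the same date. The position and the accumulated cost at time $s$ are

$$
p(s)=p+\sum_{t_k\le s}\xi_k,\qquad J(s)=-\int_t^sp\cdot dy+\sum_{t_k\le s}\varepsilon^2C\big(t_k,y(t_k),\xi_k/\varepsilon\big).
$$

**Definition 1.** A *strategy* is a map $\varphi$ from paths to impulse controls such that two paths that agree on $[t,s]$ receive the same impulses at all dates up to and including $s$.

The value function is

$$
v_\varepsilon(t,x,p)=\inf_\varphi\sup_y\,\big[J(T)+G(y(T))\big].
$$

It is the infimum of the capitals with which the claim $G$ can be hedged along every path. In the language of [13, 14], the state is $(y,p)$, impulses act on $p$, and the running cost is $-p\cdot\dot y$.

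### 2.2 Assumptions

We assume throughout that the following hold for some $L\ge1$.

(1) $K(t,x)$ is compact and convex, contains $0$ in its interior, and is contained in $L\,M(x)B$.

(2) $0\le C(t,x,\xi)\le L(1+|M(x)\xi|)$.

(3) For each compact $S\subset[0,T]\times\mathcal O$ there is $L_S$ such that, for $(t,x),(t',x')\in S$ and $\theta=1+L_S(|t-t'|+|x-x'|)$,

$$
K(t,x)\subset\theta K(t',x'),\qquad C(t,x,\cdot)\le\theta\,C(t',x',\cdot).
$$

(4) $G:\mathcal O\to\mathbb R$ is continuous and $|G(x)|\le L\langle x\rangle$.

The model example on $(0,\infty)^m$ is $K=\prod_i[-a_ix_i,b_ix_i]$ with $a_i,b_i>0$, and $C=\sum_i(\alpha_i1_{\xi_i\ne0}+\kappa_ix_i|\xi_i|)$. Its actual fixed costs are $\varepsilon^2\alpha_i$, and its actual proportional rates are $\varepsilon\kappa_i$.

## 3 The value function

### 3.1 Dynamic programming principle

The constant path is admissible, so $v_\varepsilon(t,x,p)\ge G(x)$. The strategy with no impulse and Gronwall's lemma give $v_\varepsilon<\infty$. An initial impulse gives

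$$
|v_\varepsilon(t,x,p)-v_\varepsilon(t,x,p')|\le L\varepsilon\big(\varepsilon+\langle x\rangle|p-p'|\big). \tag{3.1}
$$

**Proposition 1.** *For $t\le s\le T$,*

$$
v_\varepsilon(t,x,p)=\inf_\varphi\sup_y\,\big[J(s)+v_\varepsilon(s,y(s),p(s))\big].
$$

*Proof.* Follow a given strategy up to and including time $s$, and then a $\delta$-optimal strategy for $(s,y(s),p(s))$. This is a strategy, because simultaneous impulses are allowed. Letting $\delta\to0$ gives "$\le$".

Conversely, fix a strategy and a path on $[t,s]$. The impulses made strictly after $s$, as a function of the continuation of the path, form a strategy for $(s,y(s),p(s))$. Taking the supremum over continuations gives "$\ge$". $\Box$

### 3.2 Growth and terminal value

Put $u_\varepsilon(t,x)=\inf_pv_\varepsilon(t,x,p)$, and define on $[0,T]\times\mathcal O$

$$
\overline u(t,x)=\limsup_{\substack{\varepsilon\to0\\(t',x')\to(t,x)}}v_\varepsilon(t',x',0),\qquad \underline u(t,x)=\liminf_{\substack{\varepsilon\to0\\(t',x')\to(t,x)}}u_\varepsilon(t',x').
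$$

These functions are upper and lower semicontinuous respectively, and $G\le\underline u\le\overline u$.

**Lemma 1.** *Let $x_0\in\mathbb R^m$ and $\psi(x)=\langle x-x_0\rangle$. There is $\mu=\mu(L,x_0)$ such that, if $G\le A'+A\psi$ with $A\ge1$ and $A'\in\mathbb R$, then $\overline u\le A'+Ae^{\mu(T-t)}\psi$.*

*Proof.* Below, $N$ denotes constants depending only on $L$ and $x_0$. Let $n=\lceil(T-t)/\varepsilon^2\rceil$, $s_j=\min(t+j\varepsilon^2,T)$ and $y_j=y(s_j)$. By (1) and Gronwall's lemma, $|y_{j+1}-y_j|\le N\varepsilon\psi(y_j)$. We have $|D\psi|\le1$ and $\|D^2\psi\|\le1/\psi$. So for small $\varepsilon$, $\psi$ stays within a factor $2$ of $\psi(y_j)$ on the segment $[y_j,y_{j+1}]$, and

$$
\psi(y_{j+1})-\psi(y_j)-D\psi(y_j)\cdot(y_{j+1}-y_j)\le N\varepsilon^2\psi(y_j),\qquad |D\psi(y_{j+1})-D\psi(y_j)|\le N\varepsilon.
$$

Set $A_j=A(1+\mu\varepsilon^2)^{n-j}$, and at time $s_j$ move the position to $p_j=A_jD\psi(y_j)$. Then $|p_{j+1}-p_j|\le A_j(N\varepsilon+\mu\varepsilon^2)$. By (2), the impulse at $s_{j+1}$ costs at most $N\varepsilon^2(1+\mu\varepsilon)A_j\psi(y_j)$. If $\mu\varepsilon^2\le1$, then

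$$
(A_j-A_{j+1})\psi(y_{j+1})\ge\tfrac14\mu\varepsilon^2A_j\psi(y_j).
$$

The increment of $J(s_j)+A_j\psi(y_j)$ from $j$ to $j+1$ is therefore at most

$$
\varepsilon^2A_j\psi(y_j)\big[N(1+\mu\varepsilon)-\mu/4\big].
$$

This is nonpositive for $\mu=8N$ and $\varepsilon\le1/\mu$. The first impulse costs $O(\varepsilon)$, locally uniformly in $(t,x)$. Hence $v_\varepsilon(t,x,0)\le A'+Ae^{\mu(T-t+\varepsilon^2)}\psi(x)+O(\varepsilon)$. $\Box$

**Proposition 2.** *The functions $\underline u$ and $\overline u$ have linear growth, and both equal $G$ at $t=T$.*

*Proof.* The growth bound is Lemma 1 with $x_0=0$. Given $x_0\in\mathcal O$ and $\eta>0$, assumption (4) provides $A\ge1$ with

$$
G\le G(x_0)+\eta+A(\langle\cdot-x_0\rangle-1).
$$

Lemma 1 then gives $\overline u(T,x_0)\le G(x_0)+\eta$. $\Box$

## 4 The effective operator

### 4.1 The auxiliary game

Fix a matrix $\Gamma$, a compact convex set $K$ with $rB\subset K\subset\rho B$, and a function $c$ with $0\le c(\xi)\le\ell(1+|\xi|)$. Here $r,\rho,\ell>0$.

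The auxiliary game is played on $[0,R]$. Paths satisfy $Y(0)=0$ and $\dot Y\in K$. Strategies are as in Definition 1, with impulses $(s_k,\xi_k)$. From an initial state $z\in\mathbb R^m$, the state and the cost are

$$
z(s)=z-\Gamma Y(s)+\sum_{s_k\le s}\xi_k,\qquad j(s)=-\int_0^sz\cdot dY+\sum_{s_k\le s}c(\xi_k).
$$

In terms of the piecewise constant function $P(s)=z(s)+\Gamma Y(s)$,

$$
j(R)=\tfrac12Y(R)\cdot\Gamma Y(R)-\int_0^RP\cdot dY+\sum_kc(\xi_k). \tag{4.1}
$$

Thus a quadratic claim is being hedged, and $z(s)$ is the gap between the position and the gradient of the claim. Put

$$
V(R,z)=\inf_\varphi\sup_Yj(R),\qquad V^-(R)=\inf_zV(R,z).
$$

Call a strategy *closed* if it starts from $z=0$ and ends with $z(R)=0$ along every path. Let $V^+(R)$ be the infimum of $\sup_Yj(R)$ over closed strategies. Clearly $0\le V^-\le V^+$.

A single impulse at time $R$ shows that $V^+$ is bounded on bounded intervals. Concatenation shows that it is subadditive. By Fekete's lemma we may define

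$$
F_{K,c}(\Gamma):=\lim_{R\to\infty}\frac{V^+(R)}R=\inf_{R>0}\frac{V^+(R)}R. \tag{4.2}
$$

The next lemma allows the maximizer to play in feedback against a strategy.

**Lemma 2.** *Assign to each $z\in\mathbb R^m$ a path $Y^z$ on $[0,\infty)$. Fix an initial state, a strategy and a path $Y$ on $[0,s_0]$. Then $Y$ can be continued to $[0,R]$ so that, if $s$ is $s_0$ or a later impulse date, then $Y(s+\cdot)-Y(s)=Y^{z(s)}$ until the next impulse date, or until $R$ if there is none.*

*Proof.* Suppose $Y$ has been built up to $s_i$. By Definition 1 this determines $z(s_i)$. Continue with $Y^{z(s_i)}$. If the strategy makes no impulse after $s_i$, we are done. Otherwise keep the path up to the first impulse date $s_{i+1}>s_i$, and repeat.

If the procedure never stopped, the resulting path, continued by a constant after $\lim s_i$, would receive an impulse at every $s_i$, $i\geq 1$. This is impossible, since impulse controls are finite. $\Box$

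We now show that freeing the initial and final positions does not change the average cost. This is what makes the upper and lower limits satisfy the same equation.

**Theorem 1.** *Let $F=F_{K,c}(\Gamma)$. There is a constant $N$ such that*

$$
FR-N\le V^-(R)\le FR\qquad\text{for all }R>0.
$$

*Proof.* The proof of Proposition 1 applies to $V$, and shows that $V^-$ is superadditive. Hence $nV^-(R)\le V^-(nR)\le V^+(nR)$, and the upper bound follows as $n\to\infty$.

For the lower bound put $R_0=\ell/r$. We may assume $R_1:=R-R_0>0$. Fix an initial state and a strategy $\varphi$ with $A:=\sup_Yj(R)<\infty$. By Lemma 2, the maximizer can use, from any date on, the Lipschitz feedback

$$
\dot Y=-\frac{r\,z}{\max(|z|,1)},\qquad\text{along which}\qquad -z\cdot\dot Y\ge r(|z|-1)^+. \tag{4.3}
$$

*Step 1: the final position.* Let $\hat c(\xi)$ be the infimum of $\sum_i c(\xi_i)$ over finite families with sum $\xi$. We claim that, for every path on $[0,R_1]$,

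$$
j(R_1)+\hat c(-z(R_1))\le A+N_1,\qquad N_1=\ell(3+\|\Gamma\|\rho R_0). \tag{4.4}
$$

Continue the path by (4.3), and choose $s\in[R_1,R]$ with $|z(s)|\le1+\inf_{[R_1,R]}|z|$. Since $rR_0=\ell$ and $c\ge0$,

$$
A-j(R_1)\ge j(R)-j(R_1)\ge\ell(|z(s)|-2)+\sum_{R_1<s_k\le s}c(\xi_k).
$$

On the other hand,

$$
-z(R_1)=\sum_{R_1<s_k\le s}\xi_k+\big[-z(s)-\Gamma(Y(s)-Y(R_1))\big].
$$

The vector in brackets, used as one impulse, costs at most $\ell(1+|z(s)|+\|\Gamma\|\rho R_0)$. This proves (4.4).

*Step 2: the initial position.* Let $Y^0$ be the path obtained by using (4.3) from time $0$, and put $Z=1+F/r$. While $|z|>Z$, the running cost is at least $F$. If $|z|>Z$ on all of $[0,R_1)$, then $j(R_1)\ge FR_1$, and (4.4) gives $A\ge FR_1-N_1$.

Otherwise, by right continuity, there is a first date $s_0<R_1$ with $|z(s_0)|\le Z$, and $j(s_0)\ge Fs_0$. Define a closed strategy on $[0,R_1-s_0]$ as follows.

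* At time $0$, jump from $0$ to $z(s_0)$.
* Answer a path $Y$ as $\varphi$ answers, on $(s_0,R_1]$, the concatenation of $Y^0|_{[0,s_0]}$ and $Y$.
* At the end, return to $0$ by impulses of total cost at most $\hat c(-z(R_1))+1$.

By (4.4), its cost along every path is at most $\ell(1+Z)+A+N_1+1-Fs_0$. By (4.2), this number is at least $F(R_1-s_0)$. Hence

$$
A\ge FR_1-N_1-1-\ell(1+Z).
$$

The constants depend neither on the initial state nor on $\varphi$, so the lower bound follows. $\Box$

### 4.2 Properties of the operator

**Proposition 3.**

(i) *$F_{K,c}(\Gamma)$ is nonnegative, and nondecreasing in each of $K$, $c$ and $\Gamma$.*

(ii) *For $\theta>0$, $F_{\theta K,c}(\Gamma)=\theta F_{K,c}(\Gamma)$ and $F_{K,\theta c}(\Gamma)=F_{K,c}(\theta\Gamma)$.*

(iii) *$F_{K,c}(\Gamma+\Gamma')\le F_{K,c}(\Gamma)+F_{K,c}(\Gamma')$.*

*Proof.* By Theorem 1, $F_{K,c}(\Gamma)=\lim V^-(R)/R$. We use the form (4.1) of the cost, from which (i) is clear.

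The first identity in (ii) is a change of time scale. For the second, put $Y(s)=\theta\tilde Y(s/\theta)$ and $P(s)=\tilde P(s/\theta)$. The cost of $(Y,P)$ on $[0,\theta R]$ for the data $(\theta c,\Gamma)$ is $\theta$ times the cost of $(\tilde Y,\tilde P)$ on $[0,R]$ for the data $(c,\theta\Gamma)$.

For (iii), take an initial position and a strategy for each of the two matrices. Add the initial positions and merge the two lists of impulses. The costs (4.1) add along every path. $\Box$

We can now define the operator in (1.2):

$$
F(t,x,\Gamma)=F_{K(t,x),\,C(t,x,\cdot)}(\Gamma).
$$

Let $g=\|M(x)\Gamma M(x)\|$. By (1) and (2), a single final impulse gives $V^+(R)\le\frac12L^2gR^2+L^2gR+L$. Minimizing over $R$ in (4.2), we obtain

$$
0\le F(t,x,\Gamma)\le2L^2(g+\sqrt g). \tag{4.5}
$$

With $\theta$ as in assumption (3), Proposition 3 gives

$$
F(t,x,\Gamma)\le\theta F(t',x',\theta\Gamma). \tag{4.6}
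$$

By (iii) and (4.5), $F$ is uniformly continuous in $\Gamma$, locally uniformly in $(t,x)$. By (4.6) it is then jointly continuous. It vanishes when $\Gamma\le0$. If $C\equiv0$ it vanishes identically, as one sees by letting $R\to0$ in the infimum (4.2).

## 5 Viscosity characterization of the limit

Consider the equation

$$
-\partial_tu-F(t,x,D^2u)=0\qquad\text{in }[0,T)\times\mathcal O. \tag{5.1}
$$

**Definition 2.** An upper semicontinuous function $u$ is a *subsolution* of (5.1) if, for every smooth $\psi$, one has $-\partial_t\psi-F(t,x,D^2\psi)\le0$ at each local maximum of $u-\psi$ relative to $[0,T)\times\mathcal O$. Lower semicontinuous *supersolutions* are defined with minima and the reverse inequality. A *viscosity solution* is both.

**Theorem 2.** *The function $\overline u$ is a subsolution of (5.1), and $\underline u$ is a supersolution.*

*Proof.* Fix a smooth $\psi$, a point $(t_0,x_0)$ with $t_0<T$, and numbers $R>0$ and $\theta>1$. Put

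$$
\Gamma=D^2\psi(t_0,x_0),\quad b=\partial_t\psi(t_0,x_0),\quad K_0=K(t_0,x_0),\quad c_0=C(t_0,x_0,\cdot).
$$

For a starting point $(t,x)$, put $t'=t+\varepsilon^2R$ and rescale the game on $[t,t']$ by

$$
y(t+\varepsilon^2s)=x+\varepsilon Y(s),\qquad p(t+\varepsilon^2s)=D\psi(t,x)+\varepsilon P(s).
$$

Paths move by $O(\varepsilon)$ on $[t,t']$. So for small $\varepsilon$ and $(t,x)$ near $(t_0,x_0)$, assumption (3) has three consequences.

* Every path $y$ gives a path $Y$ with velocity in $\theta K_0$.
* Every $Y$ with velocity in $\theta^{-1}K_0$ comes from a path $y$.
* A jump $\xi$ of $P$ costs between $\varepsilon^2\theta^{-1}c_0(\xi)$ and $\varepsilon^2\theta c_0(\xi)$.

By Taylor's formula, as $\varepsilon\to0$ and $(t,x)\to(t_0,x_0)$,

$$
\psi(t',y(t'))-\psi(t,x)-\int_t^{t'}p\cdot dy=\varepsilon^2\Big[bR+\tfrac12Y(R)\cdot\Gamma Y(R)-\int_0^RP\cdot dY+o(1)\Big]. \tag{5.2}
$$

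The error is uniform in the path and does not involve the position.

*Subsolution.* Let $\overline u-\psi$ have a maximum at $(t_0,x_0)$, which we may assume strict, on a compact neighbourhood $S$. Put

$$
w_\varepsilon(t,x)=v_\varepsilon(t,x,D\psi(t,x))-\psi(t,x).
$$

By (3.1), the upper relaxed limit of $w_\varepsilon$ is $\overline u-\psi$. Hence, along a sequence $\varepsilon\to0$, there are points $(t,x)\to(t_0,x_0)$ with $w_\varepsilon(t,x)\ge\sup_Sw_\varepsilon-\varepsilon^3$.

From $(t,x,D\psi(t,x))$, play a closed strategy for the data $(\theta K_0,\theta c_0,\Gamma)$ whose cost is at most $V^+(R)+1$. It ends with

$$
p(t')=D\psi(t,x)+\varepsilon\Gamma Y(R)=D\psi(t',y(t'))+o(\varepsilon).
$$

One more impulse, of cost at most $2L\varepsilon^2$, brings the position to $D\psi(t',y(t'))$. Proposition 1, the choice of $(t,x)$ and (5.2) now give

$$
0\le bR+V^+(R)+1+2L+o(1).
$$

Let $\varepsilon\to0$, divide by $R$ and let $R\to\infty$. By Proposition 3(ii), $0\le b+\theta F(t_0,x_0,\theta\Gamma)$. Finally let $\theta\downarrow1$.

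*Supersolution.* Let $\underline u-\psi$ have a strict minimum on $S$ at $(t_0,x_0)$. Along a sequence $\varepsilon\to0$, choose points $(t,x)\to(t_0,x_0)$ that minimize $u_\varepsilon-\psi$ on $S$ up to $\varepsilon^3$. By Proposition 1,

$$
u_\varepsilon(t,x)\ge\inf_p\inf_\varphi\sup_y\big[J(t')+u_\varepsilon(t',y(t'))\big].
$$

Restrict the maximizer to $\dot Y\in\theta^{-1}K_0$. Then (5.2) gives $0\ge bR+V^-(R)+o(1)$, where $V^-$ refers to the data $(\theta^{-1}K_0,\theta^{-1}c_0,\Gamma)$. Letting $\varepsilon\to0$ and then $R\to\infty$, Theorem 1 yields

$$
0\ge b+\theta^{-1}F(t_0,x_0,\theta^{-1}\Gamma).
$$

Let $\theta\downarrow1$. $\Box$

## 6 Uniqueness of the solution of the limit equation

**Theorem 3.** *Let $u$ be a subsolution and $w$ a supersolution of (5.1), respectively upper and lower semicontinuous on $[0,T]\times\mathcal O$, and both with linear growth. If $u\le w$ at $t=T$, then $u\le w$ everywhere.*

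*Proof.* Suppose that $u>w$ at some point.

*Step 1: a strict subsolution.* Let $\chi=\langle x\rangle^2$ if $\mathcal O=\mathbb R^m$, and $\chi=\langle x\rangle^2+\sum_ix_i^{-1}$ if $\mathcal O=(0,\infty)^m$. The sublevel sets of $\chi$ are compact in $\mathcal O$, and $\|M\,D^2\chi\,M\|\le2\chi$.

Given $\eta>0$, choose $\mu$ so that $2L^2(g+\sqrt g)\le\eta+\mu g/2$ for all $g\ge0$. For $\delta>0$ put

$$
\zeta(t,x)=\delta e^{\mu(T-t)}\chi(x)+2\eta(T-t).
$$

By (4.5), $F(t,x,D^2\zeta)\le-\partial_t\zeta-\eta$. Since $F$ is subadditive, $\tilde u=u-\zeta$ satisfies

$$
-\partial_t\tilde u-F(t,x,D^2\tilde u)\le-\eta
$$

in the viscosity sense. Fix $\eta$, and then $\delta$, so small that $\sup(\tilde u-w)>0$.

*Step 2: doubling of variables.* Consider

$$
\tilde u(t,x)-w(s,y)-\tfrac n2\big(|t-s|^2+|x-y|^2\big).
$$

Where this function is nonnegative, linear growth confines $x$ to a fixed compact subset of $\mathcal O$ and gives $|x-y|=O(n^{-1/2})$. So for large $n$ the maximum is attained at points $(t_n,x_n)$ and $(s_n,y_n)$ of a fixed compact set $S$. Put $d_n=|t_n-s_n|+|x_n-y_n|$. By [12, Lemma 3.1], $nd_n^2\to0$ and the limit points maximize $\tilde u-w$. In particular $t_n,s_n<T$ for large $n$.

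Apply the theorem of sums [12, Theorem 3.2] on the locally compact set $[0,T)\times\mathcal O$. It gives an element of the closed second-order superjet of $\tilde u$ at $(t_n,x_n)$, and one of the closed subjet of $w$ at $(s_n,y_n)$. Both have time derivative $b_n=n(t_n-s_n)$, and their spatial Hessians $X,X'$ satisfy

$$
e\cdot Xe-e'\cdot X'e'\le3n|e-e'|^2\qquad\text{for all }e,e'\in\mathbb R^m.
$$

Since $F$ is continuous,

$$
\eta-b_n\le F(t_n,x_n,X),\qquad F(s_n,y_n,X')\le-b_n.
$$

Let $\theta=1+L_Sd_n$. The choice $e=\sqrt\theta\,e'$ gives $\theta X\le X'+\delta_nI$, where $\delta_n=3n(\sqrt\theta-1)^2\to0$. By (4.6), Proposition 3 and (4.5),

$$
\eta-b_n\le\theta F(s_n,y_n,\theta X)\le\theta F(s_n,y_n,X')+\theta F(s_n,y_n,\delta_nI)\le-\theta b_n+o(1).
$$

Thus $\eta\le(\theta-1)|b_n|+o(1)\le L_S\,nd_n^2+o(1)\to0$, a contradiction. $\Box$

We can now state the main result.

**Theorem 4.** *Under assumptions (1)–(4), equation (5.1) has a unique viscosity solution $u\in C([0,T]\times\mathcal O)$ with linear growth such that $u(T,\cdot)=G$. As $\varepsilon\to0$,*

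$$
v_\varepsilon(t,x,p)\to u(t,x)\quad\text{locally uniformly on }[0,T]\times\mathcal O\times\mathbb R^m.
$$

*The functions $\inf_pv_\varepsilon$ also converge to $u$ locally uniformly.*

*Proof.* Proposition 2 and Theorems 2 and 3 give $\overline u\le\underline u$. Hence $u=\overline u=\underline u$ is a continuous solution. It is the locally uniform limit of both $v_\varepsilon(\cdot,\cdot,0)$ and $u_\varepsilon$. Estimate (3.1) extends the convergence to bounded sets of positions. Uniqueness follows from Theorem 3. $\Box$

## 7 Computation of the effective operator

In this section $K$ and $c$ are as in Section 4.1, and $F=F_{K,c}$.

### 7.1 Proportional costs

Let $|q|_K=\inf\{s>0:q\in sK\}$ be the gauge of $K$. It need not be symmetric.

**Theorem 5.** *Let $c(\xi)=\max_{q\in Q}q\cdot\xi$, where $Q$ is compact and convex with $0$ in its interior. Then $F(\Gamma)$ is the least $\lambda\ge0$ for which there is $w:Q\to\mathbb R$ such that*

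$$
w(q)-\tfrac12q\cdot\Gamma q\ \text{ is convex},\qquad w(q)-w(q')\le\lambda|q-q'|_K\quad\text{for }q,q'\in Q. \tag{7.1}
$$

*Moreover,*

$$
F(\Gamma)=\max_{A\in\mathcal A(K,Q)}\tfrac12\operatorname{tr}(A\Gamma). \tag{7.2}
$$

*Here $\mathcal A(K,Q)$ consists of the matrices $\int(q\tau^\top+\tau q^\top)\,d\mu$, where $\mu$ is a probability measure on $Q\times K$ such that $\int D\psi(q)\cdot\tau\,d\mu\ge0$ for every $\psi$ that is smooth and convex near $Q$. It is a compact convex set of positive semidefinite matrices.*

*Proof.* With $\psi$ ranging over the functions that are smooth and convex near $Q$, put

$$
\Lambda=\inf_\psi\ \max_{q\in Q,\ \tau\in K}\ (\Gamma q+D\psi(q))\cdot\tau.
$$

*Step 1: (7.1) implies $\Lambda\le\lambda$.* Take $0<\theta<1$ and a mollifier $\varrho$ with sufficiently small support. The function

$$
\psi(q)=\theta^{-2}(w*\varrho)(\theta q)-\tfrac12q\cdot\Gamma q
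$$

is smooth and convex near $Q$, and $(\Gamma q+D\psi(q))\cdot\tau\le\lambda/\theta$ on $Q\times K$. Let $\theta\uparrow1$.

*Step 2: $F(\Gamma)\le\Lambda$.* By adding a small multiple of $|q|^2$, we may restrict the infimum to strongly convex $\psi$. Fix one, let $\lambda$ be the corresponding maximum, and put

$$
W(z)=\max_{q\in Q}\,[-q\cdot z-\psi(q)].
$$

The maximizer $q(z)$ is Lipschitz in $z$, and $DW(z)=-q(z)$. The vector $\xi(z)=-z-D\psi(q(z))$ lies in the outer normal cone of $Q$ at $q(z)$. Therefore

$$
c(\xi(z))=q(z)\cdot\xi(z),\qquad q(z+\xi(z))=q(z),\qquad W(z+\xi(z))+c(\xi(z))=W(z).
$$

Let the minimizer make the impulse $\xi(z)$ at the dates $0,\delta,2\delta,\dots$. These impulses do not change $j+W(z)$. Just after each of them $z=-D\psi(q(z))$, so $z$ stays bounded. Between two of them $z$ moves by $O(\delta)$, so

$$
\frac d{ds}\big(j+W(z)\big)=(\Gamma q(z)-z)\cdot\dot Y\le\lambda+N\delta,
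$$

with $N$ independent of $\delta$. A final impulse of bounded cost closes the strategy. Hence $V^+(R)\le(\lambda+N\delta)R+O(1)$, which proves Step 2.

*Step 3: (7.1) holds with $\lambda=F(\Gamma)$.* Define

$$
w_R(q)=\tfrac12q\cdot\Gamma q-\inf_z\,[V(R,z)+q\cdot z].
$$

Then $w_R-\frac12q\cdot\Gamma q$ is convex, and $w_R(0)=-V^-(R)$. The variable $q$ plays the role of the deviation of a shadow price from the market price, as in [17].

Let $q,q'\in Q$ and $q-q'=\delta\tau$, with $\delta>0$ and $\tau\in K$. Let the maximizer use the velocity $\tau$ on $[0,\delta]$, and put $q(s)=q-s\tau\in Q$. Consider the quantity

$$
j(s)-q(s)\cdot z(s)+\tfrac12q(s)\cdot\Gamma q(s).
$$

It is constant between impulses. At an impulse it increases by $c(\xi_k)-q(s_k)\cdot\xi_k\ge0$. So, from the initial state $z$,

$$
j(\delta)+q\cdot z-\tfrac12q\cdot\Gamma q\ \ge\ q'\cdot z(\delta)-\tfrac12q'\cdot\Gamma q'.
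$$

Add $V(R,z(\delta))$ to both sides and apply the dynamic programming principle. This gives

$$
w_{R+\delta}(q)\le w_R(q')\qquad\text{whenever }\delta\ge|q-q'|_K. \tag{7.3}
$$

With $\delta_0=\max_{q\in Q}|q|/r$, it follows that $-V^-(R+\delta_0)\le w_R\le-V^-(R-\delta_0)$ on $Q$ for $R>\delta_0$. By Theorem 1, the function

$$
w=\limsup_{R\to\infty}\,\big(w_R+F(\Gamma)R\big)
$$

is finite on $Q$. A limit superior of convex functions is convex, and (7.3) gives the Lipschitz bound in (7.1) with $\lambda=F(\Gamma)$.

The three steps prove the first assertion and show that $F(\Gamma)=\Lambda$.

*Step 4: duality.* Write

$$
\Lambda=\inf_\psi\max_\mu\int(\Gamma q+D\psi(q))\cdot\tau\,d\mu,
$$

where $\mu$ ranges over all probability measures on $Q\times K$. The functional is affine in each variable, and it is continuous in $\mu$ on a weakly compact convex set. Fan's minimax theorem [16] therefore allows us to exchange the infimum and the maximum.

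The functions $\psi$ form a cone. So the inner infimum equals $\int\Gamma q\cdot\tau\,d\mu$ if $\mu$ satisfies the stated constraint, and $-\infty$ otherwise. This is (7.2). The constraint is closed and convex, and quadratic functions $\psi$ show that the matrices are positive semidefinite. $\Box$

### 7.2 Fixed costs

**Theorem 6.** *If $c\equiv\alpha>0$, then*

$$
F(\Gamma)=\inf_{z\in\mathbb R^m}\ \max_{\tau\in K,\ \tau\cdot\Gamma\tau\ge0}\Big[\sqrt{2\alpha\,\tau\cdot\Gamma\tau}-z\cdot\tau\Big].
$$

*In particular, if $K=-K$, then $F(\Gamma)=(2\alpha\max_{\tau\in K}\tau\cdot\Gamma\tau)^{1/2}$.*

*Proof.* Call the right-hand side $\Lambda$. Taking $\tau=0$ shows that $\Lambda\ge0$.

*Lower bound.* Let $\tau(z)$ attain the maximum, and apply Lemma 2 with $Y^z(s)=s\tau(z)$. Consider an interval of length $s$ without impulses that starts from $z$. By the arithmetic–geometric mean inequality, its running cost is

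$$
\tfrac12s^2\,\tau\cdot\Gamma\tau-s\,z\cdot\tau\ \ge\ s\big(\sqrt{2\alpha\,\tau\cdot\Gamma\tau}-z\cdot\tau\big)-\alpha\ \ge\ \Lambda s-\alpha.
$$

Every such interval except the last ends with an impulse. Hence $V^-(R)\ge\Lambda R-\alpha$.

*Upper bound.* Let $\lambda>\Lambda$, and choose $z_0$ for which the maximum is less than $\lambda$. The minimizer plays in cycles, each starting from $z_0$. Measure the time $s$ and the displacement $Y$ from the start of the cycle, and put

$$
e(s)=\alpha+\tfrac12Y(s)\cdot\Gamma Y(s)-z_0\cdot Y(s)-\lambda s.
$$

The cycle ends at the first zero of $e$, with an impulse back to $z_0$. Its cost is then exactly $\lambda$ times its length. The lengths are bounded below, because $e(0)=\alpha$ and the speed is bounded.

We show that they are also bounded above. By convexity, $\tau=Y(s)/s$ belongs to $K$. If $Y(s)\cdot\Gamma Y(s)=2\alpha$, then

$$
e(s)=s\big(\sqrt{2\alpha\,\tau\cdot\Gamma\tau}-z_0\cdot\tau-\lambda\big)<0.
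$$

So $Y\cdot\Gamma Y<2\alpha$ throughout the cycle. By compactness there is $\eta>0$ such that $-z_0\cdot\tau\le\lambda-\eta$ whenever $\tau\in K$ and $\tau\cdot\Gamma\tau\ge-\eta$. Distinguishing whether or not $\tau\cdot\Gamma\tau\ge-\eta$, we get during the cycle

$$
0\le e(s)\le\max\big\{2\alpha-\eta s,\ \ \alpha+\rho|z_0|s-\tfrac12\eta s^2\big\}.
$$

This bounds $s$. The first impulse, the last incomplete cycle and the closing impulse therefore have bounded cost, and $V^+(R)\le\lambda R+O(1)$.

If $K=-K$, the maximum is an even convex function of $z$, so $z=0$ is optimal. $\Box$

### 7.3 The one-dimensional case

**Theorem 7.** *Let $m=1$ and $K=[-a,b]$ with $a,b>0$. Suppose that $d\mapsto c(d)$ and $d\mapsto c(-d)$ are nondecreasing on $(0,\infty)$. Then $F(\gamma)=0$ for $\gamma\le0$, and for $\gamma>0$*

$$
F(\gamma)=\frac{ab}{a+b}\big(h_+(\gamma)+h_-(\gamma)\big),\qquad h_\pm(\gamma)=\inf_{d>0}\Big[\frac d2+\gamma\,\frac{c(\pm d)}d\Big].
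$$

*Proof.* The case $\gamma\le0$ was noted in Section 4.2. Let $\gamma>0$. Given $k_+,k_-\ge0$, define $z_0$ and $\lambda$ by

$$
b(k_+-z_0)=a(k_-+z_0)=\lambda,\qquad\text{so that}\qquad\lambda=\frac{ab}{a+b}(k_++k_-). \tag{7.4}
$$

*Upper bound.* Fix $d_\pm>0$ and take $k_\pm=d_\pm/2+\gamma c(\pm d_\pm)/d_\pm$. The minimizer returns to $z_0$ whenever $z$ reaches $z_0-d_+$ or $z_0+d_-$.

A cycle of the first kind has displacement $d_+/\gamma$, so it lasts at least $d_+/(\gamma b)$. Its cost is $(d_+/\gamma)(k_+-z_0)=\lambda d_+/(\gamma b)$. Likewise, a cycle of the second kind lasts at least $d_-/(\gamma a)$ and costs $\lambda d_-/(\gamma a)$. Thus $V^+(R)\le\lambda R+O(1)$. Now optimize over $d_\pm$.

*Lower bound.* Take $k_\pm=h_\pm(\gamma)$ in (7.4), and put

$$
\omega_\pm(d)=\frac1\gamma\int_0^d(k_\pm-s)^+\,ds,\qquad W(z)=\omega_+\big((z_0-z)^+\big)+\omega_-\big((z-z_0)^+\big).
$$

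The functions $\omega_\pm$ are bounded, concave and nondecreasing. For $0<d\le k_\pm$, the definition of $h_\pm$ gives $\omega_\pm(d)\le c(\pm d)$. The monotonicity of $c$ extends this to all $d>0$. By concavity, an impulse $\pm d$ lowers $W$ by at most $\omega_\pm(d)$, so it does not lower $j+W(z)$.

Using Lemma 2, let the maximizer choose the velocity $b$ if $z\le z_0$, and $-a$ if $z>z_0$. In the first case $d=z_0-z$ grows at rate $\gamma b$, and

$$
\frac d{ds}\big(j+W(z)\big)=b(d-z_0)+b(k_+-d)^+\ge\lambda.
$$

In the second case, with $d=z-z_0$, the derivative is $a(d+z_0)+a(k_--d)^+\ge\lambda$. Hence $V^-(R)\ge\lambda R-\sup W$. $\Box$

For example, $c(\xi)=|\xi|^\beta$ with $0<\beta\le1$ gives a constant multiple of $(\gamma^+)^{1/(2-\beta)}$. In the symmetric case the possible operators can be described exactly.

**Corollary 1.** *Let $K=[-1,1]$ and $h:(0,\infty)\to[0,\infty)$. There is an even cost $c$, nondecreasing in $|\xi|$ and with linear growth, such that $F=h$ on $(0,\infty)$, if and only if $h$ is concave and $h(\gamma)/\sqrt\gamma$ is nondecreasing.*

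*Proof.* For such a cost, $F=h_+$ is an infimum of affine functions, and

$$
F(\gamma)/\sqrt\gamma=\inf_{d>0}\big[d/2+c(d\sqrt\gamma)/d\big]
$$

is nondecreasing.

Conversely, let $h$ have the two properties. The case $h\equiv0$ is given by $c\equiv0$. Otherwise $h$ increases continuously from $0$ to $\infty$. Define

$$
c(\pm d)=\sup_{\gamma>0}\frac1\gamma\int_0^d(h(\gamma)-s)^+\,ds.
$$

This is nondecreasing in $d$, and at most $\max\{h(1)^2/2,\ h(1)d\}$. Dropping the positive part shows that $h_+\ge h$.

Let $\gamma\mapsto d/2+k\gamma$, with $d\ge0$, be a supporting line of $h$ at $\gamma_0$. If $d=0$, then $c(\xi)\le k|\xi|$, and so $h_+(\gamma_0)\le h(\gamma_0)$.

If $d>0$, choose $\gamma_1$ with $h(\gamma_1)=d$. For $\gamma\ge\gamma_1$, the expression under the supremum is $d(h(\gamma)-d/2)/\gamma\le kd$. For $\gamma\le\gamma_1$ it is $h(\gamma)^2/(2\gamma)$, which is at most its value at $\gamma_1$. So $c(d)\le kd$, and again $h_+(\gamma_0)\le h(\gamma_0)$. $\Box$

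**Remark 1.** In any dimension, suppose that $c(\xi)\ge c_0\min(1,|\xi|)$ with $c_0>0$. Restricting the maximizer to a line and projecting the impulses on it, Theorem 7 shows that $F(\Gamma)>0$ as soon as $\Gamma$ has a positive eigenvalue. For all such costs the second-order term in (1.2) is therefore present.

## 8 Application to option pricing

Prices are discounted. Consider first $m$ assets on $(0,\infty)^m$, with $K(t,x)=M(x)\mathcal K$ and $C(t,x,\xi)=\max_{q\in Q}q\cdot M(x)\xi$. Here $\mathcal K$ and $Q$ are compact convex neighbourhoods of $0$. The substitution $Y=M\tilde Y$, $\tilde P=MP$ in (4.1) and Theorem 5 show that the limit price solves

$$
\partial_tu+\frac12\max_{A\in\mathcal A(\mathcal K,Q)}\sum_{i,j}A_{ij}\,x_ix_j\,\partial^2_{ij}u=0.
$$

The admissible covariances are thus determined by the speeds and the spreads alone.

For one asset, let $a,b>0$ and let $\nu=2ab/(a+b)$ be their harmonic mean.

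**Corollary 2.** *Let $\mathcal O=(0,\infty)$, $K(t,x)=[-ax,bx]$ and $C(t,x,\xi)=\alpha+x(\kappa_+\xi^++\kappa_-\xi^-)$, with $\alpha,\kappa_\pm\ge0$. For every $G$ satisfying (4), the limit price solves*

$$
\partial_tu+\tfrac12\sigma^2x^2(u_{xx})^++\nu x\sqrt{2\alpha\,(u_{xx})^+}=0,\qquad\sigma^2=\nu(\kappa_++\kappa_-).
$$

*If $\alpha=0$, $\sigma>0$ and $G$ is convex, it is the Black–Scholes price with volatility $\sigma$.*

*Proof.* In Theorem 7, $h_\pm(\gamma)=\sqrt{2\alpha\gamma}+\kappa_\pm x\gamma$, and the prefactor is $\nu x/2$. This gives the equation. The Black–Scholes price of a convex claim satisfying (4) is convex in $x$, smooth for $t<T$, continuous up to $T$ and of linear growth. When $\alpha=0$, it is therefore the solution given by Theorem 4. $\Box$

The actual speed is $\nu/\varepsilon$, and the actual relative bid–ask spread is $\varepsilon(\kappa_++\kappa_-)$. The variance $\sigma^2$ is their product.

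**Corollary 3.** *Let $\mathcal O=\mathbb R$, $K\equiv[-a,b]$, $C\equiv\alpha>0$ and $G(x)=x^+$, the price being measured from the strike.*

(i) *The limit price is*

$$
u(t,x)=\frac x2+\frac1\pi\Big(\beta+x\arctan\frac x\beta\Big),\qquad\beta=\beta(t)=\big(3\nu\sqrt{\pi\alpha}\,(T-t)\big)^{2/3}.
$$

(ii) *In the unscaled game $\varepsilon=1$, as the fixed cost $\alpha$ tends to zero,*

$$
v_1(0,0,0)\sim\Big(\frac{3\nu T}\pi\Big)^{2/3}\alpha^{1/3}.
$$

*Proof.* (i) By Theorem 7 the equation is $\partial_tu+\nu\sqrt{2\alpha(u_{xx})^+}=0$. The stated function has linear growth and tends to $x^+$ as $t\to T$. Moreover,

$$
u_{xx}=\frac{2\beta^3}{\pi(\beta^2+x^2)^2},\qquad\partial_tu=\frac{\dot\beta\,\beta^2}{\pi(\beta^2+x^2)},\qquad\dot\beta\sqrt\beta=-2\nu\sqrt{\pi\alpha}.
$$

So it solves the equation, and Theorem 4 applies.

(ii) Put $\varepsilon=\alpha^{1/3}$ and $y=\varepsilon\tilde y$. The pay-off of the unscaled game is $\varepsilon$ times the pay-off of the game with parameter $\varepsilon$ and $C\equiv1$. By (i), the value of the latter at $(0,0,0)$ tends to $\pi^{-1}(3\nu\sqrt\pi\,T)^{2/3}$. $\Box$

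**Remark 2.** In (i), $u_{xx}$ is the density implied by call prices. It is a Student density with three degrees of freedom, which is also the classical Barenblatt profile of the fast diffusion equation with exponent $1/2$.

The limit price of $n$ calls is $n$ times that of one call with $\alpha$ replaced by $\alpha/n$. At the money it is proportional to $n^{2/3}$, which is not convex in $n$. Hence this pricing rule is not a supremum of expectations, even with a penalty.

The exponent $1/3$ in (ii) matches the regret of order $T/\sqrt n$ found in [11] for online optimization with $n$ switches.
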